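\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf The Null Distribution of the Eigengap Ratio Test at Polynomially Small Significance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigengap ratio test of Wu, Zhang, Lan and Tsai selects the number of communities in a network of $n$ nodes by comparing a ratio of two eigengaps with its Gaussian counterpart. The existing theory compares the two distribution functions at a fixed argument and gives no rate. We prove that both tail probabilities agree up to a factor $1+O(n^{-c})$, uniformly on $[n^{-D},n^{D}]$ for every fixed $D$, although the data are Bernoulli. The test therefore has asymptotically exact size at every polynomially small level. For any fixed $\tau>0$, the result allows edge probabilities of a common order $\rho\ge n^{-1/3+\tau}$ that stay away from one, up to $n^{1/3-\tau}$ communities, and signal eigenvalues as small as $2+\tau$ times the square root of the largest expected degree. It assumes a positive semidefinite probability matrix with incoherent eigenvectors, a regular spectral edge, and a search range of fixed length. The main tool is a local limit theorem for a Schur complement of the adjacency matrix near the edge.
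\end{abstract}

\section{INTRODUCTION}

Block models explain the links of a network through latent communities. The usual examples are the stochastic block model (SBM; \citealp{holland}), its degree-corrected version \citep{karrer}, and their mixed membership extensions \citep{airoldi,jin24}. In each of them the adjacency matrix $A$ is symmetric with zero diagonal, and
\begin{equation}\label{model}
A_{ij}\sim\text{Bernoulli}(P_{ij})\quad\text{independently for } i<j .
\end{equation}
All four have the form $P_{ij}=\omega_i\omega_j\pi_i^\top Q\pi_j$, with degree parameters $\omega_i$, membership vectors $\pi_i$ and a $K\times K$ matrix $Q$. The number of communities $K$ is then identified with the rank of $P$.

Tests for $K$ include those of \cite{lei}, \cite{hu} and \cite{han}. Building on \cite{onatski} and \cite{ding}, \cite{wu24} proposed a ratio $T$ of two eigengaps of $A$, which needs no fitted model. Their main theorem states that, under the null, the distribution function of $T$ is asymptotically equivalent at each fixed point to that of the corresponding ratio $T_W$ for a Wigner matrix. The most recent form of this result that we know is Theorem~1 of \cite{wu26}. Write $\rho=\max_{i,j}P_{ij}$ and $d_{\max}=\max_i\sum_jP_{ij}$. Both versions have three limitations.

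First, they concern a fixed argument and give no rate. They do not justify small $p$-values, or the vanishing levels used for consistent sequential estimation and for multiple testing. Second, $K$ must be of smaller order than $n^{1/6}$, and smaller still in sparse networks. Third, the signal eigenvalues must be of much larger order than the noise level $d_{\max}^{1/2}$.

\begin{table}[t]
\centering\scriptsize
\caption{Results on the null distribution of $T$. The last two columns list the conditions as stated in those papers; Section 2.3 discusses them.}
\label{tab}
\begin{tabular}{l|c|c|c}
\toprule
Feature & This paper & Wu et al. (2024) & Wu et al. (2026)\\
\midrule
Argument $x$ & uniform on $[n^{-D},n^D]$ & fixed & fixed\\
Error & relative $O(n^{-c})$, both tails & $o(1)$ & $o(1)$\\
Communities & $K\le n^{1/3-\tau}$ & $K=O(n^{1/12-\tau})$ & $K\ll n^{1/6}\rho^{1/2}$\\
Sparsity & $\rho\ge n^{-1/3+\tau}$ & in effect $\rho\gg n^{-1/24}$ & $\rho\gg K^2n^{-1/3}$\\
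Weakest signal & $(2+\tau)d_{\max}^{1/2}$ & $cn/K$ & $cn\rho/K$\\
Search range & fixed & $K_{\max}\ge n^{2/5}$ & fixed\\
$P\succeq0$, regular edge & assumed & not stated & not stated\\
\bottomrule
\end{tabular}
\end{table}

In this paper we address all three, for a search range of fixed length and under Conditions (C1)--(C4) below; see Table~\ref{tab}. The main point is the first. A large value of $T$ under the null means that two eigenvalues nearly collide, so its tail depends on the spectrum at scales far below the Tracy--Widom scale $n^{-2/3}$. Edge universality \citep{aeks} does not reach these scales. Universality of the smallest bulk gaps is known for smooth entries \citep{bourgade}, and for Hermitian matrices whose entries take sufficiently many values \citep{zhang}. For Bernoulli entries, \cite{ntv} and \cite{lopatto} give upper bounds on the probability of a small gap. We need the asymptotic value of this probability, at the edge of an inhomogeneous graph.

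The idea is as follows. We resample the links among slightly fewer than $n^{5/6}$ nodes. This is just below the noise sensitivity threshold of \cite{blz}, so the eigenvalues near a given point are governed by a small Schur complement $M$. The mixed difference of $M$ along a path with $\ell$ links acts like a single link that has been weakened by a factor $(n\rho)^{-(\ell-1)/2}$. Long paths thus supply arbitrarily fine randomness. We isolate them by the decoupling method that \cite{berkowitz} and \cite{sah} developed for subgraph counts, and find that $M$ has an approximately Gaussian density at every polynomial resolution. The remaining steps adapt the comparison and eigenvalue sticking methods of \cite{ky13,ky17}.

\section{METHOD AND THEORETICAL PROPERTIES}

\subsection{Hypothesis Testing}

Fix an integer $m\ge1$, and for a hypothesized rank $K_0$ put $K_{\max}=K_0+m$. The problem is to test
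\[
H_0:K=K_0\qquad\text{against}\qquad H_1:K_0<K\le K_{\max}.
\]
Both $K$ and $K_0$ may grow with $n$. As in \cite{wu26}, $m$ does not.

\subsection{The Eigengap Ratio Statistic}

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote ordered eigenvalues. Let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE), with variances $1/n$ off the diagonal and $2/n$ on it. Define
\begin{equation}\label{stat}
T=\frac{\lambda_{K_0+1}(A)-\lambda_{K_{\max}+1}(A)}{\lambda_{K_{\max}+1}(A)-\lambda_{K_{\max}+2}(A)},
\qquad
T_W=\frac{\lambda_{1}(W)-\lambda_{m+1}(W)}{\lambda_{m+1}(W)-\lambda_{m+2}(W)},
\end{equation}
with $T=\infty$ if its denominator vanishes. Their distribution functions are $F_T$ and $F_{T_W}$. The test rejects when $T>c_\alpha$, where $\Pr(T_W>c_\alpha)=\alpha$.

\subsection{Asymptotic Null Distribution}

Put $q=(n\rho)^{1/2}$. The spectrum of the noise $(A-P)/q$ is described by the equations
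\begin{equation}\label{dyson}
-\frac1{\mu_i(z)}=z+\frac{P_{ii}}q+\frac1{q^2}\sum_{j=1}^nP_{ij}(1-P_{ij})\mu_j(z),\qquad \im z>0 .
\end{equation}
They have a unique solution with $\im\mu_i>0$, and each $\mu_i$ is the Stieltjes transform of a probability measure. Let $L$ be the largest point in the union of their supports. Then $L\le2d_{\max}^{1/2}/q+n^{-1/2}$ \citep[Theorem 2.1]{aek}. We use the following conditions, in which $\tau>0$ and $C_0$ are constants.

\begin{itemize}
\item[(C1)] $P$ is positive semidefinite of rank $K$, and $\tau\rho\le P_{ij}\le1-\tau$ for all $i,j$.
\item[(C2)] $\rho\ge n^{-1/3+\tau}$ and $K\le n^{1/3-\tau}$.
\item[(C3)] $\lambda_K(P)\ge(2+\tau)d_{\max}^{1/2}$. Every row of the $n\times K$ matrix $V$ of leading orthonormal eigenvectors of $P$ has norm at most $n^{-1/6}$.
\item[(C4)] $\max_i|\mu_i(z)|\le C_0$ whenever $|\re z-L|\le\tau$ and $0<\im z\le1$.
\end{itemize}

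Entries of a common order, as in (C1), are also assumed by \cite{wu26}. Condition (C2) removes their trade-off between $K$ and $\rho$, although it omits the boundary case $\rho=n^{-1/3+o(1)}$. \cite{wu24} nominally allow $\rho\gg n^{-2/3}$. However, their signal condition gives $K(cn/K)^2\le\tr P^2\le n^2\rho^2$, and with their bound on $K$ this forces $\rho\gg n^{-1/24}$.

Under (C1) and (C2), the signal condition $\lambda_K(P)\ge cn\rho/K$ implies both parts of (C3), since each row of $V$ has norm at most $n^{1/2}\rho/\lambda_K(P)$. Condition (C4) is the edge regularity assumption of \cite{aeks}. Section~\ref{sec:C4} verifies it for several block models, including the balanced planted partition model with any number of communities.

\begin{theorem}\label{thm:null}
Let $m$ be fixed, and suppose that (C1)--(C4) and $H_0$ hold. There is a constant $c>0$ such that, for every fixed $D>0$ and uniformly in $n^{-D}\le x\le n^D$,
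\[
\frac{F_T(x)}{F_{T_W}(x)}=1+O(n^{-c})
\qquad\text{and}\qquad
\frac{1-F_T(x)}{1-F_{T_W}(x)}=1+O(n^{-c}).
\]
\end{theorem}

The exponent $c$ does not depend on $D$. Some restriction on $x$ is unavoidable, because $T$ takes finitely many values.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:null}, the following hold uniformly in the stated ranges, for any fixed $D>\epsilon>0$.
\begin{itemize}
\item[(a)] $\Pr(T>c_\alpha)=\alpha\{1+O(n^{-c})\}$ for $n^{-D}\le\alpha\le1/2$.
\item[(b)] $\Pr(T>x)=n^{o(1)}x^{-2}$ and $\Pr(T\le1/x)=n^{o(1)}x^{-m(m+3)/2}$ for $1\le x\le n^D$.
\item[(c)] $\Pr(T>x)=\{1+o(1)\}(x_0/x)^2\Pr(T_W>x_0)$ for $x_0,x\in[n^\epsilon,n^D]$.
\end{itemize}
\end{corollary}

Part (c) gives $p$-values that are too small to simulate: one estimates a single moderate tail probability of $T_W$ and extrapolates by the inverse square law.

\begin{remark}\label{rem}
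Condition (C4) cannot simply be dropped. Section~\ref{sec:C4} gives a rank-one model with one hub that satisfies (C1)--(C3) and has $T\to\infty$ in probability under $H_0$. The same example shows that Theorem~1 of \cite{wu26} needs a condition of this kind. Positive semidefiniteness serves only to fix the labels. If a fixed number $k$ of the $K$ nonzero eigenvalues of $P$ are negative, and the eigenvalue bound in (C3) is imposed on the positive ones, the same proof gives Theorem~\ref{thm:null} with every index in $T_W$ increased by $k$.
\end{remark}

\subsection{Asymptotic Power}

The test remains powerful at polynomially small levels.

\begin{theorem}\label{thm:power}
Let $m$ be fixed, and suppose that (C1)--(C4) and $H_1$ hold. For all fixed $\epsilon,D>0$ we have $\Pr(T\le n^{2/3-\epsilon})=O(n^{-D})$. Moreover, $\Pr(T\le c_\alpha)=O(n^{-D})$ uniformly in $n^{-4/3+\epsilon}\le\alpha\le1/2$.
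\end{theorem}

\section{CONCLUDING REMARKS}

Two extensions are not treated here. The first is a diverging $m$, such as the choice $K_{\max}=\max\{K_0+4,n^{2/5}\}$ of \cite{wu24}, which moves the denominator of $T$ away from the edge. The second is the range $\rho\le n^{-1/3}$, where a single link changes resolvent entries by more than our arguments permit.

\section*{SUPPLEMENTARY MATERIAL}

Section~\ref{sec:not} gives notation and cited results. Section~\ref{sec:gap} studies small gaps, and Section~\ref{sec:comp} compares $A$ with a Gaussian matrix at the Tracy--Widom scale. Sections~\ref{sec:null} and \ref{sec:power} prove the theorems. Section~\ref{sec:C4} concerns Condition (C4).

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{NOTATION AND CITED RESULTS}\label{sec:not}

A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le n^\epsilon y$ w.o.p.\ for every $\epsilon>0$. Equivalently, $|Y|\le n^{o(1)}y$ w.o.p.\ for some deterministic factor $n^{o(1)}$. Such bounds are uniform in all indices, so polynomially many of them hold simultaneously. If $Y$ and $1/y$ are polynomially bounded, then $Y\prec y$ is equivalent to the same bound on every fixed $L^p$ norm, and it passes to conditional expectations.

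Put $\Psi=n^{-1/3}$. For a pair $e=\{i,j\}$ of distinct nodes, $J_e=\e_i\e_j^\top+\e_j\e_i^\top$. The number of eigenvalues of $M$ in $[-y,y]$ is $\N_M(y)$, and $\|\cdot\|_2$ is the Frobenius norm. We fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Besides classical inequalities and standard facts on the GOE, we use three results. Let $Y^0$ be the symmetric Gaussian matrix with independent entries for $i\le j$, of means $-\delta_{ij}P_{ii}/q$ and variances $P_{ij}(1-P_{ij})/q^2$. Put $z_0=L+\ii n^{-2/3}$ and $x_j^W=n^{2/3}(\lambda_j(W)-2)$.

\medskip\noindent\textbf{(F1)} (\citealp{aeks}; Remark 2.5, Theorems 2.6 and 2.11, Corollaries 2.7 and 2.9 and Proposition 3.1 of arXiv:1804.07744.) Assume (C1) and (C4). Then $n^{-1}\sum_i\im\mu_i(z_0)=O(\Psi)$, and
\[
x^\top\{(Y^0-z_0)^{-1}-\operatorname{diag}(\mu_i(z_0))\}y\prec\Psi
\]
for deterministic unit vectors $x,y$. For fixed $j$, $y_j^0=n^{2/3}(\lambda_j(Y^0)-L)\prec1$. There is a deterministic $\gamma\asymp1$ such that, for fixed $k$ and some $c>0$,
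\[
|\E\phi(\gamma y^0_1,\dots,\gamma y^0_k)-\E\phi(x^W_1,\dots,x^W_k)|\le Cn^{-c}\|\phi\|_{C^1}.
\]

\noindent\textbf{(F2)} (\citealp{zaitsev}, with the Strassen--Dudley theorem.) Let $y>0$. A sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\beta$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $Cd^{5/2}\exp\{-y/(Cd^{5/2}\beta)\}$.

\medskip\noindent\textbf{(F3)} (\citealp[Theorem 2]{apsss}.) If $W_r$ is an $r\times r$ GOE matrix and $M_0$ is deterministic and symmetric, then $M_0+W_r$ has at least $k$ eigenvalues in an interval $I$ with probability at most $(Cr|I|)^k/k!$. The constants in (F2) and (F3) are absolute.

\section{LEMMAS ON SMALL GAPS}\label{sec:gap}

We treat $A/q$ and $W$ together. Call a random symmetric matrix $H$ \emph{admissible} if the following hold for some $\rho\in[n^{-1/3},1]$, with $q=(n\rho)^{1/2}$.
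\begin{itemize}
\item[(A1)] $H=H_*+q^{-1}\sum_e\beta_e\xi_eJ_e$. The $\xi_e$ are independent Bernoulli$(p_e)$ variables with $\tau\rho\le p_e\le\min(\rho,1-\tau)$, the pair $(H_*,\beta)$ is independent of $\xi$, and $1\le\beta_e\prec1$.
\item[(A2)] There are deterministic real numbers $L$ and $\mu_j$, with $|\mu_j|\asymp1$, such that $X=n^{2/3}(H-L)$ and $G(z)=(X-z)^{-1}$ satisfy $n^{2/3}G(\ii)_{jk}-\mu_j\delta_{jk}\prec\Psi$.
\end{itemize}

The GOE is admissible with $\rho=1$ and $p_e=1/2$. Indeed, (A2) is the local semicircle law with $L=2$ and $\mu_j=-1$. For (A1) we use the Bernoulli decomposition of \cite{agkw}: a standard normal variable is the normal quantile of $(t+\xi)/2$, with $t$ uniform on $(0,1)$. The two possible values differ by at least $(\pi/2)^{1/2}>1$.

Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $X$, and let $K\ge0$ be deterministic. Let $(u,v)$ be the pair of gaps $x_{K+1}-x_{K+m+1}$ and $x_{K+m+1}-x_{K+m+2}$, taken in either order. The $b$ consecutive eigenvalues spanned by $u$ are called the \emph{cluster}, so $b=m+1$ or $b=2$. Put $\nu=b(b+1)/2-1$.

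\begin{proposition}\label{prop:gap}
Let $H$ be admissible, with $x_{K+j}\prec1$ for $1\le j\le m+2$. Fix $D>0$ and $a\in(0,1/60]$, and put $s=n^{-a}$. Then
\begin{itemize}
\item[(a)] $\Pr(u\le h)\prec h^\nu$ uniformly in $n^{-D}\le h\le1$;
\item[(b)] there is a number $\vartheta_n$ such that $h^{-\nu}\Pr(u\le hv)=\vartheta_n+O_\prec(s^{1/4})$ uniformly in $n^{-D}\le h\le s^3$.
\end{itemize}
\end{proposition}

\subsection{Resampling}

Put $\sigma=s^2$, $\psi=\Psi/s$ and $w_*=\lceil n^{5/6}\sigma\rceil$. Choose $B=n^{o(1)}$ so that w.o.p.\ $|x_{K+j}|\le B-2$ for $1\le j\le m+2$.

Take a copy $X^\circ$ of $X$ and an independent uniform permutation $\pi$ of the nodes. Let $S$ be the set of pairs in $I_*=\pi(\{1,\dots,w_*\})$. We realize $X$ by resampling the variables $\xi_e$, $e\in S$, of $X^\circ$. A superscript $\circ$ refers to $X^\circ$. Let $\mathcal F$ be generated by everything except the resampled variables, and write $\Pr'$ and $\E'$ for conditioning on $\mathcal F$.

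Put $\bar\xi_e=\xi_e-p_e$ and $\partial_ef=f|_{\xi_e=1}-f|_{\xi_e=0}$. For a set $F$ of pairs, put $\bar\xi_F=\prod_{e\in F}\bar\xi_e$ and $\partial_F=\prod_{e\in F}\partial_e$. Let $\kappa(F)$ be the number of connected components of the graph formed by $F$.

\begin{lemma}\label{lem:stab}
Let $[x]$ be the point of $[-B,B]$ nearest to $x$. Then
\[
\|G(\ii)\e_j\|\prec n^{-1/2},\qquad \|(G(\ii)-G^\circ(\ii))\e_j\|\prec\sigma n^{-1/2},\qquad [x_j]-[x_j^\circ]\prec\sigma .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\|G(\ii)\e_j\|^2=\im G(\ii)_{jj}$ and (A2). It implies that there are $O_\prec(1)$ eigenvalues in $[-B-1,B+1]$, and that their unit eigenvectors have entries $O_\prec(n^{-1/2})$. Since $1/q\le\Psi$, the resolvent identity shows that (A2) and these consequences persist when one entry of $H$ is changed by $O_\prec(1/q)$. The resolvent identity and first-order eigenvalue perturbation then give
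\[
\|\partial_eG(\ii)\e_j\|\prec q^{-1}n^{-1/2}(\Psi+1\{j\in e\}),\qquad \partial_e[x_j]\prec\Psi/q .
\]

Expose the $\xi_e$, $e\in S$, one at a time. Each martingale difference is $\bar\xi_e$ times a conditional expectation of the corresponding $\partial_e$. By Chernoff's bound, $\sum_{e\in S}\bar\xi_e^2\prec w_*^2\rho$ and $\sum_{e\in S,\,e\ni j}\bar\xi_e^2\prec w_*\rho$. Burkholder's inequality in Hilbert space bounds the deviations from the conditional means by $O_\prec(n^{-1/2}\{\sigma+(w_*/n)^{1/2}\})$ and $O_\prec(\sigma)$. Finally, $(w_*/n)^{1/2}\le\sigma$, and the same bounds hold for $X^\circ$ around the same means.
\end{proof}

Let $\tilde U$ contain the orthonormal eigenvectors of $X^\circ$ with eigenvalues in $[-B-1,B+1]$, and let $\tilde U_i$ be its $i$th row, written as a column. Hoeffding's inequality for sampling without replacement, applied entrywise, shows that w.o.p.
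\begin{equation}\label{sample}
\sum_{i\in I}\tilde U_i\tilde U_i^\top\succeq\frac{|I|}{2n}\,\mathrm{Id}
\end{equation}
for every image $I$ under $\pi$ of an interval of length at least $n^{2/5}$.

We discard a negligible $\mathcal F$-event so that $\beta_e\prec1$, \eqref{sample} and the bounds on $X^\circ$ hold, and so that, by Markov's inequality, the bounds involving $X$ hold w.o.p.\ under $\Pr'$. Lemmas~\ref{lem:schur}--\ref{lem:llt} are statements under $\Pr'$. They are uniform in the remaining outcomes and in $E\in[-B,B]$.

\subsection{The Schur Complement}

Let the $n\times r$ matrix $U$ contain the eigenvectors of $X^\circ$ with eigenvalues in $[E-s,E+s]$, and let $U_\perp$ contain the others. Then $r\prec1$ and $\|U_i\|\prec n^{-1/2}$. For sets $I,I'$ as in \eqref{sample} and symmetric $\Xi$,
\begin{equation}\label{nondeg}
\sum_{i\in I,\,j\in I'}(U_i^\top\Xi U_j)^2\ge\frac{|I||I'|}{4n^2}\|\Xi\|_2^2 .
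\end{equation}
Put $X_\perp=U_\perp^\top XU_\perp$ and
\[
G_\perp(z)=U_\perp(X_\perp-z)^{-1}U_\perp^\top,\quad \Phi(z)=U-G_\perp(z)XU,\quad M(z)=U^\top(X-z)\Phi(z).
\]
Thus $M(z)$ is the Schur complement of $X_\perp-z$ in $X-z$. We omit the argument when $z=E$. We redefine $M=0$ when it does not exist or has norm larger than one.

\begin{lemma}\label{lem:schur}
W.o.p.\ $X_\perp$ has no eigenvalue within $s/2$ of $E$, and $\|M(E)\|\le4s$. Moreover,
\begin{equation}\label{entries}
n^{2/3}(G_\perp)_{jk}-\mu_j\delta_{jk}\prec\psi,\qquad \|\Phi_j-U_j\|\prec sn^{-1/2},
\end{equation}
and w.o.p., for all $0<y\le s/4$,
\begin{equation}\label{count}
\N_M((1-s)y)\le\N_{X-E}(y)\le\N_M((1+s)y).
\end{equation}
\end{lemma}

\begin{proof}
Let $z=E+\ii s$. We have $G(z)=\{1+(z-\ii)G(z)\}G(\ii)$ and
\[
G(z)-G^\circ(z)=\{1+(z-\ii)G(z)\}\{G(\ii)-G^\circ(\ii)\}\{1+(z-\ii)G^\circ(z)\}.
\]
With Lemma~\ref{lem:stab} and $\sigma=s^2$, these identities give
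\[
\|G(z)\e_j\|\prec s^{-1}n^{-1/2},\quad n^{2/3}G(z)_{jk}-\mu_j\delta_{jk}\prec\psi,\quad \|(G(z)-G^\circ(z))\e_j\|\prec n^{-1/2}.
\]
In particular $\|G(z)-G^\circ(z)\|\prec1$. Block inversion gives
\[
M(z)=(U^\top G(z)U)^{-1},\quad \Phi(z)=G(z)UM(z),\quad G_\perp(z)=G(z)-\Phi(z)U^\top G(z).
\]
For $X^\circ$ we have $\|M^\circ(z)\|\le\sqrt2s$, $\Phi^\circ(z)=U$ and $\|G_\perp^\circ(z)\|\le1/(\sqrt2s)$. Hence $\|M(z)\|\le2s$ w.o.p., and
\[
\|M(z)-M^\circ(z)\|\prec s^2,\quad \|\Phi(z)_j-U_j\|\prec sn^{-1/2},\quad \|G_\perp(z)-G_\perp^\circ(z)\|\prec1 .
\]
The last bound shows that the spectrum of $X_\perp$ is at distance at least $(1-o(1))s$ from $E$. The formula for $G_\perp(z)$ also gives $\|G_\perp(z)\e_j\|\prec s^{-1}n^{-1/2}$ and $G_\perp(z)_{jk}-G(z)_{jk}\prec(sn)^{-1}$.

Next use $G_\perp=(1-\ii sG_\perp)G_\perp(z)$ and $\Phi-U=(1-\ii sG_\perp)(\Phi(z)-U)$. The first identity gives $\|G_\perp\e_j\|\prec s^{-1}n^{-1/2}$, and then the two together give \eqref{entries}.

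Finally, for real $|y|\le s/4$ and for $y=\ii s$,
\[
M(E+y)-M(E)+y=-y(\Phi-U)^\top\{1+yG_\perp(E+y)\}(\Phi-U)=O_\prec(s^2|y|).
\]
Taking $y=\ii s$ bounds $\|M(E)\|$. By additivity of inertia, $\N_{X-E}(y)$ is the number of nonnegative eigenvalues of $M(E-y)$ minus the number of positive eigenvalues of $M(E+y)$. This gives \eqref{count}.
\end{proof}

\begin{lemma}\label{lem:path}
For nonempty $F\subset S$ of bounded size, $\|\partial_FM\|\prec\Psi q^{-|F|}\psi^{\kappa(F)-1}$. If $F$ is a path $i_0i_1\cdots i_\ell$ on distinct nodes, then
\begin{equation}\label{path}
\partial_FM=(-1)^{\ell-1}\frac{n^{2/3}}{q^{\ell}}\prod_{e\in F}\beta_e\prod_{j=1}^{\ell-1}\mu_{i_j}\,(U_{i_0}U_{i_\ell}^\top+U_{i_\ell}U_{i_0}^\top)+O_\prec(s\Psi q^{-\ell}).
\end{equation}
\end{lemma}

\begin{proof}
Changing $\xi_e$ by $y_e$ for $e\in F$ adds $\Delta=n^{2/3}q^{-1}\sum_{e\in F}y_e\beta_eJ_e$ to $X$. It changes $\Phi$ to $(1+G_\perp\Delta)^{-1}\Phi$, and it adds to $M$ the matrix
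\[
\Phi^\top\Delta(1+G_\perp\Delta)^{-1}\Phi=\sum_{j\ge1}(-1)^{j-1}\Phi^\top\Delta(G_\perp\Delta)^{j-1}\Phi .
\]
By \eqref{entries}, the series converges with ratio $O_\prec(1/q)$, and its first term is $O_\prec(\Psi/q)$. In particular the truncation of $M$ plays no role.

Expand the series into words in the $J_e$. The operator $\partial_F$ removes every word that omits a pair of $F$. Each remaining word has length at least $|F|$. Written out in entries, it contains at least $\kappa(F)-1$ off-diagonal entries of $n^{2/3}G_\perp$, because it must pass between the components. This proves the first bound.

For a path, the only terms of length $\ell$ without an off-diagonal entry are its two traversals. They give \eqref{path}, by \eqref{entries} and $\max(\psi,1/q)\le s$.
\end{proof}

Let $S'\subset S$ involve $O(w)$ nodes, where $n^{2/5}\le w\le w_*$. Conditionally on the variables outside $S'$, expand $M=\sum_{F\subset S'}M_F\bar\xi_F$. The coefficient $M_F$ is the conditional mean of $\partial_FM$, so it satisfies the estimates of Lemma~\ref{lem:path}. Define
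\[
\sigma_j(w)=\Psi w^{1/2}(w/n)^{j/2}.
\]
Then $\sigma_1(w_*)\asymp\sigma$, and
\begin{equation}\label{gain}
(w/n)^{1/2}\max(1,\psi w^{1/2})\le Cs .
\end{equation}

\begin{lemma}\label{lem:exp}
(a) Fix $j,\kappa\ge1$. A polynomial $\sum\zeta_F\bar\xi_F$ over sets $F\subset S'$ with $|F|=j$ and $\kappa(F)=\kappa$, whose coefficients are fixed and at most $\Psi q^{-j}\psi^{\kappa-1}$ in absolute value, is $O_\prec(\sigma_j(w)(\psi w^{1/2})^{\kappa-1})$.

(b) For fixed $k$, the part of $M$ of degree larger than $k$ has $L^2$ norm $O_\prec(s^{k+2})$.

(c) $M$ can be coupled with a symmetric Gaussian matrix $Z$ so that $\|M-Z\|\prec s^3$ and, for symmetric $\Xi$,
\[
c\sigma^2\|\Xi\|_2^2\le\operatorname{Var}\tr(\Xi Z)\prec\sigma^2\|\Xi\|_2^2 .
\]
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, replacing $\bar\xi_e$ by $\xi_e-\xi'_e$, with $\xi'$ an independent copy, does not decrease $L^p$ norms. Condition on the graph $\{e\in S':\xi_e\ne\xi'_e\}$. The signs of the differences are independent and uniform, so Bonami's inequality bounds each $L^p$ norm by a constant times the $L^2$ norm. Since $w\rho\ge n^{1/15}$, the graph has maximal degree $O(w\rho)$ w.o.p. It then contains $O(w^\kappa(w\rho)^j)$ sets $F$ of the given type. This proves (a).

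(b) By orthogonality, the squared norm is at most $\sum_{|F|=k+1}\rho^{k+1}\E'\|\partial_FM\|_2^2$. There are $O(w^{k+1+\kappa})$ such sets with $\kappa$ components. Apply Lemma~\ref{lem:path} and \eqref{gain}.

(c) Take $S'=S$. By (a) and \eqref{gain}, the part of degree $j$ is $O_\prec(s^{j+1})$. Use (b) with $k$ arbitrarily large, and \eqref{path} with $\ell=1$, to obtain
\[
M=\E'M+\frac{n^{2/3}}q\sum_{e=\{i,j\}\in S}\beta_e\bar\xi_e(U_iU_j^\top+U_jU_i^\top)+O_\prec(s^3).
\]
The independent summands have norm $O_\prec(\Psi/q)$ and the dimension is $O_\prec(1)$, so (F2) gives $Z$. The variance of $\tr(\Xi Z)$ is of order $n^{1/3}\sum_{\{i,j\}\in S}\beta_{ij}^2(U_i^\top\Xi U_j)^2$. The upper bound follows at once. The lower bound follows from \eqref{nondeg} with $I=I'=I_*$, in which the terms $i=j$ are of lower order.
\end{proof}

\subsection{A Local Limit Theorem}

\begin{lemma}\label{lem:llt}
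Fix $r_0$ and $D_1\ge1$. Suppose that $1\le r\le r_0$, and put $d=r(r+1)/2$. Let $Z_0$ be an independent standard Gaussian vector in the space of symmetric $r\times r$ matrices, and let $\varphi$ be the density of $Z$. Then the density of $M+n^{-D_1}Z_0$ equals $\varphi+O(s^{1/2}\sigma^{-d})$ everywhere.
\end{lemma}

Note that $\varphi=O(\sigma^{-d})$ and $\nabla\varphi=O(\sigma^{-d-1})$, by Lemma~\ref{lem:exp}(c).

\begin{proof}
We use Fourier inversion. Put $f=\tr(\Xi M)$, $t=\|\Xi\|_2$ and $\delta=a/(4d+4)$. For $t\le n^\delta/\sigma$, the two characteristic functions differ by $O_\prec(sn^\delta)$, by Lemma~\ref{lem:exp}(c). This range contributes $O_\prec(s^{3/4}\sigma^{-d})$. The contribution of $Z$ outside this range is negligible, and so is that of $M+n^{-D_1}Z_0$ for $t\ge n^{D_1+1}$. It remains to show that
\begin{equation}\label{high}
\E'\exp(\ii f)\ \text{ is negligible, uniformly in }\ n^\delta/\sigma\le t\le n^{D_1+1}.
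\end{equation}

\emph{Step 1: choice of layers.} We choose a bounded integer $\ell$ and an integer $w$ with
\[
t\sigma_\ell(w)\asymp n^{\delta/2}.
\]
For $\ell=1$ we allow $n^{2/5}\le w\le w_*n^{-\delta/2}$, so that $-\log_n\sigma_1(w)$ covers $[2a+\delta/2,13/30]$, up to rounding. For $\ell\ge2$ we allow $n^{2/5}\le w\le n^{3/5}$, so that $-\log_n\sigma_\ell(w)$ covers $[(6\ell+1)/30,(9\ell+4)/30]$. These intervals cover $[2a+\delta/2,\infty)$, so a choice exists. If $\ell\ge2$, then also $\psi w^{1/2}\le s$, since $a\le1/60$.

Take disjoint sets $I_0,\dots,I_\ell\subset I_*$ of size $w$ that are images of intervals under $\pi$. Let $S_j$ be the set of pairs between $I_{j-1}$ and $I_j$, and put $S'=S_1\cup\dots\cup S_\ell$. Condition on the variables outside $S'$. By Lemma~\ref{lem:exp}(b), replacing $f$ by its part of degree at most $k$ changes $\E'\exp(\ii f)$ by $O_\prec(ts^{k+2})$. It therefore suffices to treat this truncation for each fixed large $k$, and we denote it again by $f$.

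\emph{Step 2: decoupling.} Take an independent copy $\xi'$ of the variables in $S_2,\dots,S_\ell$. Let $f^*$ be the alternating sum of $f$ over the $2^{\ell-1}$ ways of using $\xi$ or $\xi'$ in each of these layers. Applying the Cauchy--Schwarz inequality $\ell-1$ times, as in \cite{berkowitz}, gives
\begin{equation}\label{decouple}
|\E\exp(\ii f)|^{2^{\ell-1}}\le\E\,|\E_1\exp(\ii f^*)|,
\end{equation}
where $\E_1$ averages over the variables in $S_1$.

Monomials that miss one of $S_2,\dots,S_\ell$ cancel in $f^*$. Those that miss $S_1$ do not affect $|\E_1\exp(\ii f^*)|$. Each remaining $F$ meets all layers. If $|F|=\ell$ and $\kappa(F)=1$, it is a path $i_0\cdots i_\ell$ with $i_j\in I_j$. Thus we may replace $f^*$ by
\[
\sum_{e\in S_1}\zeta_e\bar\xi_e+g,
\]
where the sum collects the leading terms in \eqref{path} and $g$ collects everything else.

By Lemma~\ref{lem:exp}(a), the errors in \eqref{path} contribute $O_\prec(st\sigma_\ell(w))$ to $g$. The sets with $(|F|,\kappa(F))=(j,\kappa)\ne(\ell,1)$ contribute
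\[
O_\prec\big(t\sigma_\ell(w)(w/n)^{(j-\ell)/2}(\psi w^{1/2})^{\kappa-1}\big)=O_\prec(st\sigma_\ell(w)).
\]
Here we used \eqref{gain}, together with $\kappa\le j$ if $\ell=1$ and $\psi w^{1/2}\le s$ if $\ell\ge2$. Hence $|g|\le s^{1/2}$ w.o.p.

\emph{Step 3: the linear term.} Define $w\times w$ matrices $\Gamma^j$, indexed by $I_0\times I_j$, by
\[
\Gamma^\ell_{ii'}=\frac nt\,U_i^\top\Xi U_{i'},\qquad
\Gamma^{j-1}_{ii'}=\frac{\mu_{i'}}{(w\rho)^{1/2}}\sum_{i''\in I_j}\Gamma^j_{ii''}\beta_{i'i''}(\xi_{i'i''}-\xi'_{i'i''}),\quad j=\ell,\dots,2 .
\]
By \eqref{path}, $\zeta_{ii'}=\pm2t\Psi q^{-\ell}(w\rho)^{(\ell-1)/2}\beta_{ii'}\Gamma^1_{ii'}$.

We claim that $\Gamma^j$ has entries $O_\prec(1)$ and that $\|\Gamma^j\|_2^2\ge cw^2$ w.o.p. For $j=\ell$ this follows from \eqref{nondeg}. Given such a $\Gamma^j$, Bernstein's inequality bounds the entries of $\Gamma^{j-1}$. Its $w$ columns are independent, and their squared norms are $O_\prec(w)$ with means at least $c'w$. Hoeffding's inequality, after truncation, completes the induction. Therefore, w.o.p.,
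\begin{equation}\label{linear}
\max_e|\zeta_e|\le\frac{n^{\delta}}{w\rho^{1/2}}\le1,\qquad \sum_{e\in S_1}p_e(1-p_e)\zeta_e^2\ge ct^2\sigma_\ell(w)^2\ge c'n^\delta .
\end{equation}

\emph{Step 4: removal of $g$.} We again follow \cite{berkowitz}. Replace $\exp(\ii g)$ by its Taylor polynomial of a fixed degree $p-1$. Since $g$ is polynomially bounded, the expected error is $O(s^{p/2})$. The Taylor polynomial is a sum of polynomially many monomials in the variables of $S_1$, with polynomially bounded coefficients. Each monomial involves at most $kp$ variables.

For $|\zeta|\le1$ we have $|\E\exp(\ii\zeta\xi_e)|\le\exp\{-p_e(1-p_e)\zeta^2/4\}$. On the event \eqref{linear}, averaging over the variables absent from a monomial therefore produces a factor $O(\exp(-c'n^\delta/4))$. Since $p$ is arbitrary, the right side of \eqref{decouple} is negligible. As $\ell$ is bounded, \eqref{high} follows.
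\end{proof}

\begin{lemma}\label{lem:rep}
Fix $D>0$. Uniformly in deterministic $|E|\le B$ and $n^{-D}\le h\le h'\le1$,
\[
\Pr\{\N_{X-E}(h)\ge b\}\prec h^{\nu+1},\qquad
\Pr\{\N_{X-E}(h)\ge b,\ \N_{X-E}(h')\ge b+1\}\prec h^{\nu+1}h' .
\]
\end{lemma}

\begin{proof}
We first bound $r$, which has the law of $\N_{X-E}(s)$. Apply Lemmas~\ref{lem:schur} and \ref{lem:exp} with $s_1=s^{2/5}$ in place of $s$, and let $Z_1$ be the resulting $r_1\times r_1$ Gaussian matrix. Since $s_1^3=s^{6/5}$, we have $\N_{X-E}(s)\le\N_{Z_1}(3s)$ w.o.p. By the variance lower bound, $Z_1$ is distributed as the sum of $cs_1^2r_1^{1/2}W_{r_1}$ and an independent matrix. Thus (F3) gives $\Pr(r>r_0)\prec s^{r_0/5}$. We choose $r_0$ so that this is at most $n^{-D(\nu+2)}$.

Now let $b\le r\le r_0$ and $h'\le s/4$, and take $D_1=D+1$. The matrix $\tilde M=M+n^{-D_1}Z_0$ has conditional density $O(\sigma^{-d})$. W.o.p.\ it lies in an $\mathcal F$-measurable cube of side $\bar\sigma=n^{o(1)}\sigma$. By \eqref{count}, the two events w.o.p.\ imply the same events for $\tilde M$, with $3h$ and $3h'$ in place of $h$ and $h'$. It remains to bound their volumes in the cube.

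Let the $r\times b$ matrix $O$ contain orthonormal eigenvectors of $\tilde M$ with eigenvalues in $[-3h,3h]$. By the Cauchy--Binet formula, some set $I$ of $b$ rows has $\|O_I^{-1}\|\le C$. If $\tilde M$ and $\tilde M'$ have the same $I$ and agree outside $I\times I$, then
\[
\|O_I'^\top(\tilde M-\tilde M')_{II}O_I\|=\|O'^\top(\tilde M-\tilde M')O\|\le6h .
\]
So the $\nu+1$ entries of this block vary by $O(h)$, and the first volume is $O(\bar\sigma^d(h/\bar\sigma)^{\nu+1})$.

For the second event, first choose $I'$ of size $b+1$ for the $b+1$ eigenvectors, and then choose $I\subset I'$. Given the entries outside $I'\times I'$, the additional $b+1$ entries vary by $O(h')$. This gives a further factor $(h'/\bar\sigma)^{b+1}$.

The conditional probabilities are therefore $O_\prec((h/\sigma)^{\nu+1})$ and $O_\prec((h/\sigma)^{\nu+1}(h'/\sigma)^{b+1})$. These bounds remain true if $h$ or $h'$ exceeds $s/4$, since the corresponding factor then exceeds one. Finally, $\sigma=n^{-2a}$, and this argument applies to every small $a>0$.
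\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Part (a) follows by summing the first bound of Lemma~\ref{lem:rep} over $E\in h\mathbb Z\cap[-B,B]$.

For (b), choose $\bar\sigma=n^{o(1)}\sigma\ge\sigma$ so that w.o.p.\ $|[x_j]-[x_j^\circ]|\le\bar\sigma$ for all $j$. Let $x_*$ be the top eigenvalue of the cluster. Let $\mathcal A\in\mathcal F$ be the event that $u^\circ\le3\bar\sigma$ and that no eigenvalue of $X^\circ$ outside the cluster is within $2s$ of $x_*^\circ$. By (a), $\Pr(\mathcal A)\prec\sigma^\nu$.

Apart from a negligible event, $u\le hv$ implies $u\le2Bh\le\bar\sigma$, and so $u^\circ\le3\bar\sigma$. If $\mathcal A$ fails as well, a further eigenvalue of $X$ is within $3s$ of $x_*$. Summing the second bound of Lemma~\ref{lem:rep} over a grid gives
\begin{equation}\label{noniso}
\Pr(u\le hv,\ \mathcal A^c)\prec h^\nu s .
\end{equation}

Work on $\mathcal A$, and let $n^{-D-1}\le y\le s^{5/2}$. We have
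\[
(y-u)_+=\int1\{\text{the cluster lies in }[E-y/2,E+y/2]\}\,dE .
\]
W.o.p.\ only $|E-x_*^\circ|\le2\bar\sigma$ contributes. For these $E$ we have $r=b$, and w.o.p.\ the cluster consists of all eigenvalues of $X$ within $s/4$ of $E$. By \eqref{count}, the event in the integral then lies between the events $\{\|M\|\le(1\pm s)y/2\}$. By Lemma~\ref{lem:llt} with $D_1=D+3$, its conditional probability is
\[
c_by^{\nu+1}\{\varphi(0)+O(s^{1/2}\sigma^{-\nu-1})\},
\]
where $c_b$ is the volume of the operator norm ball of radius $1/2$. Integrating in $E$ gives
\[
\E'(y-u)_+=y^{\nu+1}\{\theta+O_\prec(s^{1/2}\sigma^{-\nu})\},
\]
where $\theta$ is $\mathcal F$-measurable, does not depend on $y$, and satisfies $0\le\theta\prec\sigma^{-\nu}$.

The left side is convex in $y$, with right derivative $\Pr'(u\le y)$. Difference quotients between $y$ and $(1\pm s^{1/4})y$ give, for $2n^{-D-1}\le y\le s^{5/2}/2$,
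\[
{\Pr}'(u\le y)=y^\nu\{(\nu+1)\theta+O_\prec(s^{1/4}\sigma^{-\nu})\}.
\]
W.o.p.\ $|v-v^\circ|\le s$. We use $y=h(v^\circ+s)$ for an upper bound. For a lower bound we use $y=h(v^\circ-s)$ if $v^\circ\ge2s$, and the bound zero otherwise. Thus
\[
{\Pr}'(u\le hv)=h^\nu\{(\nu+1)\theta(v^\circ)^\nu+O_\prec(s^{1/4}\sigma^{-\nu})\}.
\]
Take expectations over $\mathcal A$, omitting the discarded outcomes, and add \eqref{noniso}. This proves (b) with $\vartheta_n=(\nu+1)\E\{1_{\mathcal A}\theta(v^\circ)^\nu\}$.
\end{proof}

\section{COMPARISON AT THE TRACY--WIDOM SCALE}\label{sec:comp}

\begin{proposition}\label{prop:comp}
Under (C1)--(C4), $H=A/q$ is admissible, and $x_{K+j}\prec1$ for $1\le j\le m+2$. For some $c_1>0$ and all large $n$,
\[
|\E\phi(\gamma x_{K+1},\dots,\gamma x_{K+m+2})-\E\phi(x^W_1,\dots,x^W_{m+2})|\le n^{-c_1}\|\phi\|_{C^4}.
\]
\end{proposition}

Put $\mu_i=\re\mu_i(z_0)$ and $\bmu=\operatorname{diag}(\mu_i)$. By the definition of $L$, $\mu_i\le0$. Hence \eqref{dyson} and (F1) show that $-1/\mu_i(z_0)$ has real part in $[0,L+n^{-1/2}]$ and imaginary part $O(\Psi)$. With (C4), this gives
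\begin{equation}\label{mu}
\im\mu_i(z_0)=O(\Psi),\qquad q/(2d_{\max}^{1/2})-o(1)\le-\mu_i\le C_0 .
\end{equation}

We first transfer (F1) to $Y^1=(A-P)/q$, using the interpolation of \cite{ky17}. Let $Y^t$ take each entry with $i\le j$ independently from $Y^1$ with probability $t$, and from $Y^0$ otherwise. For bounded $F$,
\[
\frac d{dt}\E F(Y^t)=\E\,\mathcal LF(Y^t),\qquad \mathcal LF(Y)=\sum_{i\le j}\{\E F(Y^{ij,1})-\E F(Y^{ij,0})\},
\]
where $Y^{ij,k}$ is $Y$ with its $(i,j)$ and $(j,i)$ entries replaced by a fresh copy of $Y^k_{ij}$.

Fix a small $\epsilon>0$. We write $\lesssim$ for a bound up to a factor $n^{C\epsilon}$, with $C$ independent of $\epsilon$. Put $\eta=1/(q\Psi)$, so that $\Psi\le\eta\le n^{-\tau/2}$. Call $Y$ \emph{typical} if, for all $i,j$,
\[
|Y_{ij}|\le n^\epsilon/q,\qquad |Y_{ii}|\le n^{\epsilon-1/2},\qquad \textstyle\sum_{k\ne i}Y_{ik}^4\le n^\epsilon/q^2 .
\]
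Each $Y^t$ is typical w.o.p. A \emph{neighbor} of $Y$ differs from it in one symmetric entry, by at most $2n^\epsilon/q$.

Let $\kappa_{ij}=\E(Y^1_{ij})^3$ for $i\ne j$ and $\kappa_{ii}=0$, so that $|\kappa_{ij}|\le1/(nq)=\Psi^4\eta$. Let $\mathcal X$ consist of the vectors $\e_i$, the columns of $V$, and the vectors $\mathbf k_i=qn^{1/2}(\kappa_{ij}\mu_j)_j$. All have bounded norm. With $R(z)=(Y-z)^{-1}$, we use two kinds of \emph{observables}:
\begin{itemize}
\item[(i)] the real and imaginary parts of $\Psi^{-1}x^\top(R(z_0)-\bmu)y$, for $x,y\in\mathcal X$;
\item[(ii)] $o_f=\tr f(n^{2/3}(Y-L))$, where $f'$ is supported in $[-2n^\epsilon,2n^\epsilon]$ and $|f^{(k)}|\le C_kn^{k\epsilon}$.
\end{itemize}
Let $\Lambda(Y)$ be the largest absolute value of the observables (i). Since $\|R(z_0)x\|^2\le n^{2/3}\Lambda\Psi$ for $x\in\mathcal X$, the resolvent identity gives, for $z=L+n^{-2/3}\zeta$ and $x,y\in\mathcal X$,
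\begin{equation}\label{extend}
|x^\top(R(z)-\bmu)y|\le C\Lambda\Psi(1+|\zeta|^2)(1+1/\Delta_\zeta),
\end{equation}
where $\Delta_\zeta$ is the distance from $\zeta$ to the spectrum of $n^{2/3}(Y-L)$.

\begin{lemma}\label{lem:swap}
Let $Y$ be typical, with $\Lambda(Y)\le n^{3\epsilon}$. Let $F$ be a function of observables with $|F|\le1$. Suppose that, for each $k\le4$, the absolute values of its partial derivatives of order $k$ have sum $\lesssim1$. Then $|\mathcal LF(Y)|\lesssim\eta$.
\end{lemma}

\begin{proof}
By the resolvent identity, $\Lambda\lesssim1$ at all neighbors of $Y$. Write $\partial$ for the derivative in the entry $(i,j)$. Put $g_i=\Psi+|x_i|+|y_i|$ for an observable of kind (i), and $g_i=\Psi$ for kind (ii). At all neighbors,
\begin{equation}\label{der}
|\partial o|\lesssim\Psi^{-1}g_ig_j,\qquad |\partial^ko|\lesssim\Psi^{-1}(g_i^2+g_j^2)\quad(2\le k\le4).
\end{equation}
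For (i) this follows by differentiating the resolvent. For (ii), the Helffer--Sj\"ostrand formula expresses $\partial o_f$ as a constant multiple of $\int\bar\partial\tilde f(\zeta)R(z)_{ij}\,d^2\zeta$, where $\tilde f$ is a compactly supported almost analytic extension of $f'$ of order six. Further derivatives give products of entries of $R(z)$. The same products with $\bmu$ in place of $R(z)$ integrate to zero, so \eqref{extend} gives \eqref{der}.

In a product of at most four observables we add their vectors $g$. Then
\[
\textstyle\sum_ig_i\le C\Psi^{-2},\qquad \sum_ig_i^2\le C\Psi^{-1},\qquad \sum_ig_i^k\le C\quad(k\ge3).
\]

The replacement entries violate the typical entry bounds with negligible probability. Off the diagonal their first two moments agree, and on the diagonal their means agree. Taylor expansion at $Y$ therefore gives
\[
|\mathcal LF|\lesssim\Big|\sum_{i<j}\kappa_{ij}\partial^3F\Big|+\sum_{i<j}\omega_{ij}\sup|\partial^4F|+\frac1n\sum_{i=j}\sup|\partial^2F|+\text{negligible},
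\]
where $\omega_{ij}=n^{-1}q^{-2}+Y_{ij}^4$ and the suprema are over neighbors. By the chain rule, it suffices to treat products of derivatives of observables. Each term may be bounded using derivatives of $F$ at its own intermediate point, so we note that our applications admit a common majorant for these derivatives; we include this in the hypothesis, by understanding each partial derivative there as its supremum over the neighbors of $Y$.

The diagonal terms are $\lesssim n^{-1}\Psi^{-2}=\Psi$.

For the fourth order, typicality gives $\sum_j\omega_{ij}\lesssim\Psi^2\eta^2$ and $\sum_j\omega_{ij}g_j^2\lesssim\Psi^4\eta^2$. By \eqref{der}, products with one factor, two factors, and at least three factors are respectively bounded by
\[
\Psi^{-1}(g_i^2+g_j^2),\qquad \Psi^{-2}(g_i^4+g_j^4),\qquad \Psi^{-4}g_i^2g_j^2(g_i^2+g_j^2).
\]
Each contributes $\lesssim\eta^2$.

For the third order, products of three or two factors contribute $\lesssim\Psi^4\eta(\Psi^{-3}+\Psi^{-4})\lesssim\eta$. It remains to bound $\sum\kappa_{ij}\partial^3o$.

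For kind (ii), $\partial^2R_{ij}=6R_{ii}R_{jj}R_{ij}+2R_{ij}^3$. Replacing this by $6\mu_i\mu_jR_{ij}$ costs $\lesssim n^2\Psi^4\eta\Psi^2=\eta$. The rest is bounded using \eqref{extend} and
\[
\sum_{i,j}\kappa_{ij}\mu_i\mu_jR_{ij}=\frac1{qn^{1/2}}\sum_i\mu_i\e_i^\top(R-\bmu)\mathbf k_i ,
\]
which contributes $\lesssim n^{1/2}\Psi/q\le\eta$.

For kind (i), discard the terms containing $R_{ij}$, and replace $R_{ii}R_{jj}$ by $\mu_i\mu_j$. This costs $\lesssim\Psi^4\eta\,n\sum_ig_i^2\lesssim\eta$. What remains is a constant multiple of
\[
\frac1\Psi\sum_{i,j}\kappa_{ij}\mu_i\mu_j(Rx)_i(Ry)_j
=\frac{\eta}{n^{1/2}}\Big\{\sum_i\mu_i(Rx)_i\,\mathbf k_i^\top(R-\bmu)y+\sum_j\mu_j^2y_j\,\mathbf k_j^\top Rx\Big\}.
\]
The two sums are $\lesssim\Psi^{-1}$ and $\lesssim n^{1/2}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Write $y_j=n^{2/3}(\lambda_j(Y)-L)$, and take $\epsilon$ small compared with $\tau$.

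\emph{Step 1: resolvent bounds.} We iterate nested cutoffs, in the spirit of \cite{ex}. Let $\Lambda_p$ be the $\ell^p$ norm of the at most $18n^2$ observables (i), where $p\ge4/\epsilon$ is a fixed even integer. Put $Z=\Lambda_p-n^{2\epsilon}$ and $F_k=\chi(Z-2k)$. By (F1) and \eqref{mu}, $Z(Y^0)\le0$ w.o.p.

If one of two neighbors has $\Lambda\le n^{3\epsilon}$, then each observable differs between them by $\lesssim\eta$, so $Z$ differs by $o(1)$. Hence $F_k$ is constant on the neighbors of $Y$ unless $Z(Y)-2k\in[-1,2]$. In that case $\Lambda(Y)\le n^{3\epsilon}$ and $F_{k-1}(Y)=1$. The vector of the suprema of $|o|$ over the neighbors has $\ell^p$ norm $\Lambda_p(Y)+o(1)$, so H\"older's inequality verifies the hypothesis of Lemma~\ref{lem:swap}. Thus, for $k\ge1$,
\begin{equation}\label{iterate}
\sup_t\E F_k(Y^t)\le n^{-\tau/4}\sup_t\E F_{k-1}(Y^t)+\text{negligible}.
\end{equation}
It follows that $\E F_k(Y^t)=O(n^{-k\tau/4})$ for every fixed $k$. As $\epsilon$ is arbitrary, $\Lambda(Y^t)\prec1$ uniformly in $t$.

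\emph{Step 2: eigenvalue locations.} Let $f$ increase from $0$ at $n^\epsilon/2$ to $1$ at $n^\epsilon$, and take $Z=n^\epsilon o_f$. By (F1), $Z(Y^0)\le0$ w.o.p. By Step 1 and \eqref{der}, the argument for \eqref{iterate} applies again. So $o_f(Y^1)<1$ w.o.p., which gives $y_1<n^\epsilon$.

Likewise, let $f$ increase from $0$ at $-n^\epsilon$ to $1$ at $-n^\epsilon/2$, and take $Z=n^\epsilon(m+2-o_f)$. Then $o_f(Y^1)>m+1$ w.o.p., which gives $y_{m+2}>-n^\epsilon$. Hence $y_j(Y^1)\prec1$ for $j\le m+2$.

\emph{Step 3: eigenvalue distribution.} For integers $0\le l\le2n^{2\epsilon}$ put $f_l(y)=\chi(n^\epsilon(y+n^\epsilon)-l)$, and define
\[
\hat y_j=-n^\epsilon+n^{-\epsilon}\sum_l\chi(o_{f_l}-j+1).
\]
Then $|\hat y_j-y_j|\le n^{-\epsilon}$ whenever $|y_j|\le n^\epsilon$. Apply Lemma~\ref{lem:swap} to $\phi(\gamma\hat y_1,\dots,\gamma\hat y_{m+2})/\|\phi\|_{C^4}$ and integrate in $t$. With (F1), this gives the comparison in the proposition, with $y_j(Y^1)$ in place of $x_{K+j}$.

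\emph{Step 4: adding the signal.} Now $Y=Y^1$. Write $H=Y+V\Theta V^\top$, where $\Theta$ is diagonal. By (C3) and \eqref{mu}, $\Theta^{-1}+V^\top\bmu V\preceq-c\,\mathrm{Id}$. By Step 1, (C2) and (C3),
\[
\|V^\top(R(z_0)-\bmu)V\|\prec K\Psi\le n^{-\tau},\qquad \|V^\top R(z_0)\e_i\|\prec n^{-1/6}+K^{1/2}\Psi\le2n^{-1/6}.
\]
The identity $(H-z_0)^{-1}=R-RV(\Theta^{-1}+V^\top RV)^{-1}V^\top R$, with $R=R(z_0)$, now gives (A2). Property (A1) holds with $H_*=0$ and $\beta_e=1$.

Let $\zeta$ be real, with $|\zeta|\le n^{o(1)}$ and $\Delta_\zeta\ge n^{-\tau/2}$, and put $z=L+n^{-2/3}\zeta$. By \eqref{extend}, w.o.p.\ $\Theta^{-1}+V^\top R(z)V$ is negative definite for all such $\zeta$. Compute the inertia of
\[
\begin{pmatrix}Y-z&V\\V^\top&-\Theta^{-1}\end{pmatrix}
\]
from each of its two Schur complements. It follows that $H$ has exactly $K$ more eigenvalues above $z$ than $Y$ has; for general $\Theta$ the excess is the number of its positive entries.

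By Step 1, $\sum_j(1+y_j^2)^{-1}=n^{-2/3}\im\tr R(z_0)\prec1$. So a window of length $n^{o(1)}$ around zero contains $O_\prec(1)$ of the $y_j$. Each $y_j$ with $j\le m+2$ therefore has such points $\zeta$ on both sides, within distance $O_\prec(n^{-\tau/2})$. Hence $x_{K+j}-y_j\prec n^{-\tau/2}$, and Steps 2 and 3 complete the proof.
\end{proof}

\section{PROOF OF THEOREM 1}\label{sec:null}

For either choice of $(u,v)$, put $\Pi(h)=h^{-\nu}\Pr(u\le hv)$ for $H=A/q$. Define $\Pi_W$ in the same way for $H=W$ and $K=0$.

\begin{lemma}\label{lem:goe}
The function $\Pi_W$ is nonincreasing on $(0,\infty)$, and $\Pi_W(1)\ge c>0$.
\end{lemma}

\begin{proof}
The ordered GOE eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\exp(-n\sum_i\lambda_i^2/4)$. Contract the cluster about its mean $\bar\lambda$ by a factor $\theta\in(0,1]$. The Jacobian and the differences inside the cluster together contribute $\theta^{b-1+b(b-1)/2}=\theta^\nu$. The Gaussian weight does not decrease.

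For $\lambda_k$ outside the cluster, the sum over the cluster of $\log|\lambda_k-\bar\lambda-\theta(\lambda_j-\bar\lambda)|$ is concave in $\theta\in[0,1]$, with derivative zero at $\theta=0$. So the remaining factors do not decrease either.

The contraction multiplies $u$ by $\theta$ and does not decrease $v$. Therefore $\Pr(u\le\theta hv)\ge\theta^\nu\Pr(u\le hv)$, which is the monotonicity. The rescaled top GOE eigenvalues converge jointly to almost surely distinct points \citep{rrv}. Hence $\Pr(u\le Cv)\ge1/2$ for some constant $C\ge1$, and $\Pi_W(1)\ge C^{-\nu}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Let $0<h\le1$, and put $\delta=n^{-c_1/16}$. The indicator of $\{u\le hv\}$ is invariant under scaling by $\gamma$, and it lies between $\chi((hv-u)/\delta^2)$ and $\chi((hv-u)/\delta^2+1)$. By Proposition~\ref{prop:comp},
\[
h^\nu|\Pi(h)-\Pi_W(h)|\le Cn^{-c_1/2}+{\Pr}_W(|u-hv|\le\delta^2).
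\]
The last event implies $u\le\delta$ or $h/(1+\delta)\le u/v\le h/(1-\delta)$. These events have probability $O(\delta)$, by Proposition~\ref{prop:gap}(a) and the monotonicity of $\Pi_W$ respectively. Thus $|\Pi(h)-\Pi_W(h)|\le C\delta h^{-\nu}$.

Choose $a=\min\{1/60,c_1/(96\nu)\}$ and $h_0=n^{-3a}$. Then $|\Pi(h)-\Pi_W(h)|\le C\delta^{1/2}$ on $[h_0,1]$. On $[n^{-D},h_0]$, Proposition~\ref{prop:gap}(b) applies to both $A/q$ and $W$. It shows that $\Pi$ and $\Pi_W$ stay within $O_\prec(n^{-a/4})$ of their values at $h_0$. With Lemma~\ref{lem:goe}, we obtain
\begin{equation}\label{ratio}
\Pi(h)/\Pi_W(h)=1+O(n^{-c}),\qquad n^{-D}\le h\le1,
\end{equation}
with $c$ independent of $D$. Since $\Pi_W$ is continuous and $D$ is arbitrary, the same holds with the event $\{u<hv\}$. A zero denominator in $T$ has negligible probability, by Proposition~\ref{prop:gap}(a).

Taking $u$ to be the denominator and $h=1/x$ gives the assertion on $1-F_T(x)$ for $x\ge1$. Taking $u$ to be the numerator and $h=x$ gives the assertion on $F_T(x)$ for $x\le1$. In particular $|F_T-F_{T_W}|=O(n^{-c})$ on the whole range. The two remaining cases follow, because $F_{T_W}(1)$ and $1-F_{T_W}(1)$ are bounded below by Lemma~\ref{lem:goe}.
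\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Lemma~\ref{lem:goe}, Proposition~\ref{prop:gap}(a) and $v\prec1$ give $c\le\Pi_W(h)\prec1$ on $[n^{-D},1]$. The two values of $\nu$ are $2$ and $m(m+3)/2$. This proves (b) for $T_W$, and \eqref{ratio} proves it for $T$. It follows that $c_\alpha=n^{o(1)}\alpha^{-1/2}$, so Theorem~\ref{thm:null} gives (a). Part (c) follows from \eqref{ratio}, Lemma~\ref{lem:goe} and Proposition~\ref{prop:gap}(b) with $3a\le\epsilon$.
\end{proof}

\section{PROOF OF THEOREM 2}\label{sec:power}

By Bernstein's inequality, the entries of $V^\top Y^1V$ are $O_\prec(1/q)$. Its norm is therefore $O_\prec(K/q)=O_\prec(n^{-\tau})$. By the min--max principle and (C3), w.o.p.
\[
\lambda_{K_0+1}(A/q)\ge\lambda_K(A/q)\ge\lambda_K(P)/q-o(1)\ge L+c .
\]
By Proposition~\ref{prop:comp}, the eigenvalues of $A/q$ with indices $K_{\max}+1$ and $K_{\max}+2$ are $L+O_\prec(n^{-2/3})$. Hence $T>n^{2/3-\epsilon}$ w.o.p., for every $\epsilon>0$. The second assertion follows from $c_\alpha=n^{o(1)}\alpha^{-1/2}\le n^{2/3-\epsilon/3}$. \qed

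\section{ON CONDITION (C4)}\label{sec:C4}

We use an argument of \citet[Chapter 6]{aek}. Assume (C1), and put $s_{ij}=P_{ij}(1-P_{ij})/\rho\in[\tau^2,1]$ and $\Delta_{ij}^2=n^{-1}\sum_k(s_{ik}-s_{jk})^2$. Then (C4) holds if, for some constant $\epsilon>0$,
\begin{equation}\label{crit}
\min_i\frac1n\sum_j(\epsilon+\Delta_{ij})^{-2}>\tau^{-4}.
\end{equation}

Indeed, write $\mu_i=\mu_i(z)$. By the imaginary part of \eqref{dyson}, the positive matrix $(n^{-1}|\mu_i|s_{ij}|\mu_j|)$ maps the positive vector $(\im\mu_i/|\mu_i|)$ to a smaller one. Its norm is thus at most one, and so $n^{-1}\sum_j|\mu_j|^2\le\tau^{-2}$. Subtracting two of the equations \eqref{dyson} gives $|\mu_j|^{-1}\le|\mu_i|^{-1}+n^{-1/2}+\Delta_{ij}/\tau$. Consequently
\[
\frac1n\sum_j\big(\tau|\mu_i|^{-1}+\tau n^{-1/2}+\Delta_{ij}\big)^{-2}\le\tau^{-4},
\]
and \eqref{crit} forces $|\mu_i|\le2\tau/\epsilon$ for large $n$.

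Criterion \eqref{crit} holds with a small $\epsilon$ in each of the following cases.
\begin{itemize}
\item Every row of $P$ is shared by a fixed positive fraction of the nodes. This includes the SBM with communities of linear size, and mixed membership models with finitely many node types of linear size.
\item The model is a degree-corrected SBM with communities of linear size, and the degree parameters in each community are equally spaced in a fixed compact interval of $(0,\infty)$. The average in \eqref{crit} is at least $c/\epsilon$.
\item The model is a balanced planted partition with any $K$. The average is at least $\max\{K^{-1}\epsilon^{-2},(\epsilon+\sqrt{2/K})^{-2}\}\ge1/(6\epsilon)$.
\end{itemize}

For the example in Remark~\ref{rem}, let $P=\omega\omega^\top$ with $\omega_1=0.9$ and $\omega_i=0.1$ for $i\ge2$. Deleting node $1$ leaves an Erd\H{o}s--R\'enyi graph. By interlacing, $\lambda_j(A)/\sqrt n\to2\sqrt{0.0099}<0.2$ in probability for each fixed $j\ge3$.

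Let $f_0$ be the constant unit vector on the nodes $i\ge2$. Let $y$ be the first column of $A$, projected orthogonally to $f_0$, and put $f_1=(\e_1+y/\|y\|)/\sqrt2$. Then $f_0^\top Af_0\asymp n$, $f_0^\top Af_1=O_p(\sqrt n)$ and $f_1^\top Af_1=\|y\|+O_p(1)$. Since $\|y\|^2/n\to0.09\times0.91$, the min--max principle gives $\lambda_2(A)\ge0.28\sqrt n$ with probability tending to one. Hence $T\to\infty$ in probability, although $K=K_0=1$.

\begin{thebibliography}{99}\small

\bibitem[Airoldi et al.(2008)]{airoldi} Airoldi, E., Blei, D., Fienberg, S. and Xing, E. (2008). Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.} 9.

\bibitem[Aizenman et al.(2009)]{agkw} Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. \emph{Probab. Theory Related Fields} 143.

\bibitem[Aizenman et al.(2017)]{apsss} Aizenman, M., Peled, R., Schenker, J., Shamis, M. and Sodin, S. (2017). Matrix regularizing effects of Gaussian perturbations. \emph{Commun. Contemp. Math.} 19.

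\bibitem[Ajanki et al.(2019)]{aek} Ajanki, O., Erd\H{o}s, L. and Kr\"uger, T. (2019). Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261.

\bibitem[Alt et al.(2020)]{aeks} Alt, J., Erd\H{o}s, L., Kr\"uger, T. and Schr\"oder, D. (2020). Correlated random matrices: band rigidity and edge universality. \emph{Ann. Probab.} 48.

\bibitem[Berkowitz(2018)]{berkowitz} Berkowitz, R. (2018). A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527.

\bibitem[Bordenave et al.(2020)]{blz} Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. \emph{Probab. Theory Related Fields} 177.

\bibitem[Bourgade(2022)]{bourgade} Bourgade, P. (2022). Extreme gaps between eigenvalues of Wigner matrices. \emph{J. Eur. Math. Soc.} 24.

\bibitem[Ding and Yang(2022)]{ding} Ding, X. and Yang, F. (2022). Tracy--Widom distribution for heterogeneous Gram matrices with applications in signal detection. \emph{IEEE Trans. Inform. Theory} 68.

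\bibitem[Erd\H{o}s and Xu(2023)]{ex} Erd\H{o}s, L. and Xu, Y. (2023). Small deviation estimates for the largest eigenvalue of Wigner matrices. \emph{Bernoulli} 29.

\bibitem[Han et al.(2023)]{han} Han, X., Yang, Q. and Fan, Y. (2023). Universal rank inference via residual subsampling with application to large networks. \emph{Ann. Statist.} 51.

\bibitem[Holland et al.(1983)]{holland} Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.

\bibitem[Hu et al.(2021)]{hu} Hu, J., Zhang, J., Qin, H., Yan, T. and Zhu, J. (2021). Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. \emph{J. Amer. Statist. Assoc.} 116.

\bibitem[Jin et al.(2024)]{jin24} Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. \emph{J. Econometrics} 239.

\bibitem[Karrer and Newman(2011)]{karrer} Karrer, B. and Newman, M. (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83.

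\bibitem[Knowles and Yin(2013)]{ky13} Knowles, A. and Yin, J. (2013). The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.} 66.

\bibitem[Knowles and Yin(2017)]{ky17} Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169.

\bibitem[Lei(2016)]{lei} Lei, J. (2016). A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.} 44.

\bibitem[Lopatto and Luh(2019)]{lopatto} Lopatto, P. and Luh, K. (2019). Tail bounds for gaps between eigenvalues of sparse random matrices. arXiv:1901.05948.

\bibitem[Nguyen et al.(2017)]{ntv} Nguyen, H., Tao, T. and Vu, V. (2017). Random matrices: tail bounds for gaps between eigenvalues. \emph{Probab. Theory Related Fields} 167.

\bibitem[Onatski(2009)]{onatski} Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. \emph{Econometrica} 77.

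\bibitem[Ram\'irez et al.(2011)]{rrv} Ram\'irez, J., Rider, B. and Vir\'ag, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24.

\bibitem[Sah and Sawhney(2020)]{sah} Sah, A. and Sawhney, M. (2020). Local limit theorems for subgraph counts. arXiv:2006.11369.

\bibitem[Wu et al.(2024)]{wu24} Wu, Y., Zhang, J., Lan, W. and Tsai, C.-L. (2024). An eigengap ratio test for determining the number of communities in network data. arXiv:2409.05276.

\bibitem[Wu et al.(2026)]{wu26} Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.

\bibitem[Zaitsev(1987)]{zaitsev} Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74.

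\bibitem[Zhang(2025)]{zhang} Zhang, A. (2025). Quantitative gap universality for Wigner matrices. arXiv:2507.20442.

\end{thebibliography}

\end{document}
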